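# Sharp significance levels for the square-root transformation in distance-based regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The pseudo-$F$ test and the square-root $F$-type test of distance-based regression are calibrated by weighted sums of chi-squared variables. The square root was motivated by the expectation that flatter weights give a smaller critical value. We determine the significance levels at which this is true. Suppose the summands are independent $\chi^2_m$ variables, which corresponds to $m$ predictors with mean zero. Then the upper $\alpha$-quantile is Schur-convex in the nonnegative weights, for every number of summands, if and only if $\alpha\le P(\chi^2_{2m}>2m+2)$. For $m=1$ this threshold is $e^{-2}$. The quantile is Schur-concave for every number of summands if and only if $\alpha\ge P(\chi^2_m>m-2)$. Unless the positive eigenvalues of the centered similarity matrix are all equal, the critical values of the two tests agree at exactly one level. Over all spectra, this level has infimum $P(\chi^2_{2m}>2m+2)$ and supremum $1/2$. A comparison of limiting average power follows for the linear kernel in fixed dimension, under isotropic Gaussian local effects.

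**Keywords** Chi-squared-type mixture, Critical value, Gamma convolution, Majorization, Pseudo-$F$ test.

## 1 Introduction

Distance-based regression tests for association between predictors and a multivariate response using only pairwise similarities of the responses. It began in ecology (McArdle and Anderson, 2001) and is now common in genetic and microbiome studies. Shi, Zhang, Liu and Li (2023) calibrate its pseudo-$F$ statistic by a chi-squared mixture whose weights are the normalized eigenvalues of the centered similarity matrix. They argue that widely spread eigenvalues inflate the critical value, and so they replace the matrix by its square root. They do not prove that this lowers the critical value.

The square root flattens the weights in the sense of majorization, and the effect of majorization on tails is a classical subject. For symmetric log-concave summands, flatter weights lower every quantile above the median (Proschan, 1965). Skewed summands behave differently. Bock, Diaconis, Huffer and Perlman (1987) proved comparisons for gamma variables far enough in the tails. Bakirov (1995), Székely and Bakirov (2003), and Roosta-Khorasani and Székely (2015) obtained ranges that do not depend on the number of summands. For $\chi^2_m$ summands, flatter weights give a smaller tail probability beyond $1+1/m$ times the mean. Hallman (2024) studied related tail regions under constraints on the spectrum. Diaconis and Perlman (1990) conjectured that the two distribution functions always cross exactly once. Yu (2017) proved this for gamma shapes at least one and disproved it for smaller shapes.

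A condition in multiples of the mean need not cover the levels used in practice. For $m=1$ and fifty nearly equal weights, twice the mean corresponds to a level of about $3.5\times10^{-5}$. This level decreases exponentially as the number of weights grows. A test fixes its level in advance, so the comparison is needed at a fixed level. We know of no earlier determination of the levels at which it holds for all weights.

We show that these are exactly the levels $\alpha\le P(\chi^2_{2m}>2m+2)$, and we also find the exact range of the reverse comparison. Two nearly equal eigenvalues show that the first range cannot be enlarged, even for the square root alone. The main new tool is a concavity property of ratios of gamma convolution densities, proved by a fixed-point argument.

Section 2 defines the statistics and their critical values. Section 3 states the results, Section 4 gives numerical values, and Section 5 concludes. All proofs are in the Appendix.

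## 2 Test statistics

Let $S$ be an $n\times n$ positive semidefinite similarity matrix, let ${\bf H}={\bf I}_n-{\bf 1}_n{\bf 1}_n^\top/n$, and let $\lambda_1\ge\cdots\ge\lambda_n\ge0$ be the eigenvalues of $\tilde S={\bf H}S{\bf H}\neq0$. Let $X$ be the $n\times m$ predictor matrix, whose rows have mean $\mu$ and covariance $\Delta$, and put $H_X=X(X^\top X)^{-1}X^\top$. The statistics $T_{pseudo}$ and $T_{sqrt}$ are the cases $\gamma=1$ and $\gamma=1/2$ of
$$T_\gamma=\frac{\operatorname{tr}(H_X\tilde S^\gamma)/m}{\operatorname{tr}\big(({\bf I}_n-H_X)\tilde S^\gamma\big)/(n-m)}.$$

Let $\xi_1,\dots,\xi_n$ be independent copies of $\chi^2_{m-1}+\kappa\chi^2_1$, where the two terms are independent and $\kappa=(1+\mu^\top\Delta^{-1}\mu)^{-1}$. For nonzero $v\in[0,\infty)^n$ and $0<\alpha<1$, define $c_\alpha(v)$ by
$$P\Big(m^{-1}\sum_i v_i\xi_i>c_\alpha(v)\Big)=\alpha .$$
The critical values of Shi et al. are $c_\alpha(w)$ for $T_{pseudo}$ and $c_\alpha(\eta)$ for $T_{sqrt}$, where
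$$w_i=\frac{\lambda_i}{\sum_j\lambda_j},\qquad \eta_i=\frac{\lambda_i^{1/2}}{\sum_j\lambda_j^{1/2}}.$$
Our results concern these mixture critical values, not permutation critical values. Except in Corollary 1 we take $\mu=0$, so that $\xi_i\sim\chi^2_m$.

Write $u\prec v$ if $u$ and $v$ have the same sum and, for every $j$, the sum of the $j$ largest entries of $u$ is at most that of $v$. A function is Schur-convex if it preserves this order, and Schur-concave if it reverses it. The differences $w_i-\eta_i$ sum to zero and change sign at most once, from positive to negative. Hence $\eta\prec w$.

## 3 Theoretic properties

Let $G_a$ denote a gamma variable with shape $a$ and scale one. Terms written in a sum are always independent. A *gamma sum* is a finite sum $Z=\sum_i t_iG_{a_i}$ with scales $t_i>0$ and shapes $a_i>0$. Its total shape is $A=\sum_i a_i$.

If $Z$ has density $f$ and $s,t\ge0$, we write
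$$Z^{[t]}=Z+tG_1,\qquad Z^{[s,t]}=Z+sG_1+tG_1',$$
and denote their densities by $f^{[t]}$ and $f^{[s,t]}$. Put $Q_v=\sum_i v_iG^{(i)}_{m/2}$, so that $m^{-1}\sum_iv_i\xi_i$ has the law of $2Q_v/m$. The two thresholds are
$$\alpha_m=P(\chi^2_{2m}>2m+2),\qquad \bar\alpha_m=P(\chi^2_m>m-2).$$
Thus $\alpha_1=e^{-2}$, and $\bar\alpha_m=1$ for $m\le2$.

### 3.1 Modes of gamma sums

The first lemma collects shape properties that are known or follow quickly from known results. Intervals are allowed to be empty.

**Lemma 1.** *Let $Z$ be a gamma sum with density $f$ and total shape $A$.*

*(a) The density is unimodal, with a unique mode $M(Z)\ge0$. If $A>1$, then $M(Z)>0$, $f''(M(Z))<0$, and $\{x>0:-f''(x)>c\}$ is an interval for every $c>0$.*

*(b) The mode $M(Z^{[t]})$ is nondecreasing in $t\ge0$.*

*(c) The set $\{x>0:f'(x)/f(x)<c\}$ is an interval for every real $c$.*

The next lemma says that, per unit of shape, the largest scale has the least influence on the mode.

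**Lemma 2.** *Let $Z=\sum_it_iG_{a_i}$ have total shape greater than $2$, and let $t_1=\max_it_i$. Then, for every $i$,*
$$\frac1{a_1}\frac{\partial M(Z)}{\partial t_1}\le\frac1{a_i}\frac{\partial M(Z)}{\partial t_i}.$$

The third lemma is the source of both sharp constants.

**Lemma 3.** *Let $b>0$ and let $R$ be a gamma sum whose scales are at most $1$. For integers $j\ge0$, let $f_j$ be the density of $G_{b+j}+R$, and put $f_{-1}=f_0+f_0'$. For every $x>0$, the sequences*
$$r_j=(b+j)\frac{f_{j+1}(x)}{f_j(x)}\quad(j\ge0),\qquad \rho_j=\frac{f_j(x)}{f_{j+1}(x)}\quad(j\ge-1)$$
*are concave in $j$.*

Moving weight between coordinates $i$ and $j$ changes $P(Q_v>x)$ in a direction determined by whether $x$ exceeds $M(Q_v^{[v_i,v_j]})$. This reduction is standard; see Székely and Bakirov (2003), Roosta-Khorasani and Székely (2015), and Yu (2017). The three lemmas locate this mode on the probability scale.

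**Proposition 1.** *For every real $m>0$, every $v\in(0,\infty)^n$ and all $i\ne j$,*
$$\alpha_m\le P\Big(Q_v>M\big(Q_v^{[v_i,v_j]}\big)\Big)\le\bar\alpha_m .$$

### 3.2 Critical values

**Theorem 1.** *Let the $\xi_i$ be independent $\chi^2_m$ variables, where $m>0$ may be any real number, and let $0<\alpha<1$.*

*(a) For each $n\ge2$, the function $c_\alpha$ is Schur-convex if and only if $\alpha\le\alpha_m$.*

*(b) For each $n\ge3$, the function $c_\alpha$ is Schur-concave if and only if $\alpha\ge\bar\alpha_m$.*

In particular, flatter weights never raise the critical value at the levels $0.01$, $0.05$ and $0.10$, whatever the number of predictors. This remains true when the predictors do not have mean zero.

**Corollary 1.** *If $\alpha\le e^{-2}$, then $c_\alpha$ is Schur-convex for every integer $m\ge1$ and every $\mu$. Hence $c_\alpha(\eta)\le c_\alpha(w)$ for every spectrum.*

The square root is only one way of flattening the weights, so one might hope that it works on a wider range of levels. The next theorem rules this out.

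**Theorem 2.** *Let $m\ge1$ be an integer and $\mu=0$. Suppose that the positive eigenvalues are not all equal.*

*(a) The ratio $c_\alpha(w)/c_\alpha(\eta)$ is strictly decreasing in $\alpha\in(0,1)$.*

*(b) The ratio equals one at a unique level $\alpha_\times(\lambda)$, and $\alpha_m\le\alpha_\times(\lambda)<1/2$.*

*(c) If there are $r\ge2$ positive eigenvalues, equal to $1+\epsilon,1,\dots,1$, then*
$$\lim_{\epsilon\downarrow0}\alpha_\times(\lambda)=P(\chi^2_{rm}>rm+2).$$
*Consequently, over all $n$ and all such spectra, $\inf\alpha_\times=\alpha_m$ and $\sup\alpha_\times=1/2$.*

Thus at every level above $\alpha_m$ there is a similarity matrix of rank two for which the square root strictly raises the critical value. Such a matrix arises from the linear kernel with two centered orthogonal responses of nearly equal length.

For $m\ge2$, uniqueness of the crossing also follows from Yu (2017). For $m=1$, unique crossing fails for general majorized pairs, and Theorem 2 shows that it holds for the square root. Part (a) is a comparison in the star order. Kochar and Xu (2011) give comparisons of this kind for two gamma summands.

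### 3.3 Power analysis

A smaller critical value does not by itself give greater power, because the statistic changes too. Theorem 2(a) does give greater power for effects that have no preferred direction after standardization.

Consider $Y=X\boldsymbol\beta+\varepsilon$ and $S=YY^\top$, with $m$ and the number $k$ of responses fixed. The rows of $X$ are iid with mean zero and positive definite covariance $\Delta$. The rows of $\varepsilon$ are iid, independent of $X$, with mean zero and positive definite covariance $\Sigma$. Let
$$\boldsymbol\beta=(\tau/n)^{1/2}\Delta^{-1/2}N\Sigma^{1/2},$$
where $N$ is an independent $m\times k$ matrix of iid standard normal entries. Probabilities below include the average over $N$.

**Theorem 3.** *In this model, if $\Sigma$ is not a multiple of the identity, then for all $\tau>0$ and $0<\alpha<1$,*
$$\lim_{n\to\infty}P\big(T_{sqrt}>c_\alpha(\eta)\big)>\lim_{n\to\infty}P\big(T_{pseudo}>c_\alpha(w)\big).$$

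## 4 Numerical values

Table 1 evaluates the thresholds of Theorem 1.

**Table 1.** Flatter weights never raise the critical value when $\alpha\le\alpha_m$, and never lower it when $\alpha\ge\bar\alpha_m$.

| $m$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\alpha_m$ | 0.135 | 0.199 | 0.238 | 0.265 | 0.285 | 0.341 |
| $\bar\alpha_m$ | 1 | 1 | 0.801 | 0.736 | 0.700 | 0.629 |

As an example, take $m=2$ and positive eigenvalues $4$ and $1$. The mixtures for $T_{pseudo}$ and $T_{sqrt}$ have tail functions $(4e^{-5x/4}-e^{-5x})/3$ and $2e^{-3x/2}-e^{-3x}$. These cross near $x=1.36$, at the level $\alpha_\times\approx0.244$. As the two eigenvalues approach each other, the crossing level tends to $4e^{-3}\approx0.199$.

## 5 Conclusion

For predictors with mean zero, the square root gives a critical value no larger than that of the pseudo-$F$ test, for every spectrum, exactly when $\alpha\le P(\chi^2_{2m}>2m+2)$. The same range applies to every flattening of the weights. It therefore also serves other tests calibrated by positive semidefinite Gaussian quadratic forms.

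Two questions remain open here. One is the exact threshold for a given $\mu\ne0$ and $m\ge2$, for which Corollary 1 gives the lower bound $e^{-2}$. The other is whether $c_\alpha$ is convex, and not only Schur-convex, when $\alpha\le\alpha_m$.

## Appendix

### Preliminaries

Let $Z=\sum_it_iG_{a_i}$ have density $f$ and total shape $A$. If $D$ has the Dirichlet law with parameters $(a_i)$, then
$$f(x)=\frac{x^{A-1}}{\Gamma(A)\prod_it_i^{a_i}}\,E\exp\Big(-x\sum_iD_i/t_i\Big),\qquad x>0.\tag{1}$$
Hence $f$ is positive and jointly real analytic in $x>0$ and the scales. We set $f=0$ on the negative half-line.

The following standard identities are checked from the Laplace transform $\prod_i(1+t_ip)^{-a_i}$:
$$f=f^{[t]}+t\,(f^{[t]})',\tag{2}$$
$$\frac{\partial}{\partial t_i}P(Z>x)=a_if^{[t_i]}(x),\tag{3}$$
$$xf(x)=\sum_ia_it_if^{[t_i]}(x),\tag{4}$$
$$f^{[s]}-f^{[t]}=(t-s)(f^{[s,t]})',\qquad tf^{[t]}-sf^{[s]}=(t-s)f^{[s,t]}.\tag{5}$$

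We use two published results.

**(K)** (Kwaśnicki, 2020.) Gamma sums are weakly bell-shaped. That is, the convolution of $f$ with any Gaussian density has a $j$th derivative that changes sign exactly $j$ times, for every $j\ge0$.

**(S)** (Steutel's theorem; see Sato, 1999, Section 51.) Let $\varphi$ be measurable, with $0\le\varphi\le1$ and $\varphi=0$ near zero. Then
$$\exp\Big\{-\int_0^\infty\frac{p}{s(s+p)}\varphi(s)\,ds\Big\}$$
is the Laplace transform of a mixture of exponential laws, possibly with an atom at zero.

We also need a case of the variation-diminishing property (Karlin, 1968).

**(V)** Let $h$ be a function on $(0,\infty)$ with $E|h(tG_1)|<\infty$ for all $t>0$. If $\{h>0\}$ is a bounded interval, then $\{t>0:Eh(tG_1)>0\}$ is an interval.

To see (V), we may assume that $\{h>0\}$ has endpoints $y_1<y_2$. Given $0<p_1<p_2<p_3$, choose $B_1,B_3>0$ so that the convex function $B_1e^{(p_2-p_1)y}+B_3e^{(p_2-p_3)y}$ equals one at $y_1$ and $y_2$. Then
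$$h(y)\big(e^{-p_2y}-B_1e^{-p_1y}-B_3e^{-p_3y}\big)\ge0.$$
Integrating shows that the Laplace transform of $h$ is positive at $p_2$ whenever it is positive at $p_1$ and $p_3$.

### Proof of Lemma 1

(a) Let $f_\sigma$ be the convolution of $f$ with the $N(0,\sigma^2)$ density. By (K), $f_\sigma$ is unimodal. Its second derivative vanishes at $\pm\infty$, has the sign pattern $+,-,+$, and has exactly three turning points. Hence $\max(-f_\sigma'',0)$ is quasi-concave.

As $\sigma\to0$, we have $f_\sigma\to f$ and $f_\sigma''\to f''$ pointwise on $(0,\infty)$. Thus $f$ and $\max(-f'',0)$ are quasi-concave there. Analyticity makes the mode unique.

If $A>1$, then $f(0+)=0$, so the mode $M$ is positive. Near $M$ we have $f(x)-f(M)\sim-c(x-M)^{2l}$ for some $c>0$ and integer $l\ge1$. If $l\ge2$, then $-f''$ vanishes at $M$ and is positive on both sides of it. This contradicts quasi-concavity, so $f''(M)<0$.

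By (3) and the implicit function theorem, when $A>1$ the mode is therefore a smooth function of the scales, with
$$\frac{\partial M}{\partial t_i}=a_i\frac{(f^{[t_i]})''(M)}{f''(M)}.\tag{6}$$

(b) For $0<x<M(Z)$ we have $f^{[t]}(x)=Ef(x-tG_1)\le f(x)$. By (2), $f^{[t]}$ is nondecreasing on this range, so $M(Z^{[t]})\ge M(Z)$. For $0<s<t$, (5) gives
$$f^{[t]}=(s/t)f^{[s]}+(1-s/t)f^{[s,t]}.$$
By what was just shown, both terms are nondecreasing on $(0,M(Z^{[s]}))$. Hence $M(Z^{[t]})\ge M(Z^{[s]})$.

(c) We use the factorization underlying (K). The Laplace transform of $Z$ has the integral form in (S), with the function $\varphi(s)=\sum_ia_i1\{s\ge1/t_i\}$, which may exceed one. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1=\max(\lceil\varphi\rceil-1,0)$.

The function $\varphi_1$ is nondecreasing and integer-valued, so it corresponds to a finite, possibly empty, sum of exponential variables. The function $\varphi_2$ lies in $[0,1]$ and is eventually a positive constant. By (S), it corresponds to a mixture of exponential laws. This mixture has no atom at zero, since its Laplace transform tends to zero, and its density is log-convex.

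It therefore suffices to prove the following. If a smooth positive density $g$ on $(0,\infty)$ has $\ell=g'/g$ first nonincreasing and then nondecreasing, then so does $g^{[t]}$. Either phase may be absent.

Put $\ell_t=(g^{[t]})'/g^{[t]}$. By (2), $\ell_t+1/t=g/(tg^{[t]})>0$, and hence $\ell_t'=(\ell_t+1/t)(\ell-\ell_t)$. The function
$$J(x)=e^{x/t}g^{[t]}(x)\big(\ell(x)-\ell_t(x)\big)$$
has the sign of $\ell_t'$ and satisfies $J'=e^{x/t}g^{[t]}\ell'$. Thus $\{J<0\}$ is an interval. Since $g^{[t]}(0+)=0$, the function $\ell_t$ is unbounded above near zero. The interval therefore starts at zero, as required. ∎

### Proof of Lemma 2

Put $x=M(Z)$ and $V(t)=-(f^{[t]})''(x)$ for $t\ge0$. Lemma 1(a) gives $V(0)>0$. For $t>0$, identity (2), its derivative, and $f'(x)=0$ give
$$V(t)=\frac{f(x)-f^{[t]}(x)}{t^2}>0.$$

Since $A>2$, the function $f'$ is absolutely continuous on the whole line and $f''$ is integrable. Thus $V(t)=-Ef''(x-tG_1)$, and $V$ is continuous at zero. For each $c>0$, Lemma 1(a) lets us apply (V) to $h(y)=-f''(x-y)-c$. It follows that $V$ is quasi-concave on $[0,\infty)$, so
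$$V(t_i)\ge\min\{V(0),V(t_1)\}\quad\text{for all }i.\tag{7}$$

The mode is homogeneous of degree one in the scales. Euler's identity, (6) and (4) give
$$\sum_ia_it_i\frac{V(t_i)}{V(0)}=x=\sum_ia_it_i\frac{f^{[t_i]}(x)}{f(x)}<\sum_ia_it_i .$$
Hence $V(t_i)<V(0)$ for some $i$, and the minimum in (7) must be $V(t_1)$. The lemma now follows from (6) and (7). ∎

### Proof of Lemma 3

*Step 1: a closed system of recurrences.* Write $R=\sum_it_iG_{a_i}$, and put
$$\theta_i=\frac1{t_i}-1\ge0,\qquad y_{ij}=\frac{t_if_j^{[t_i]}(x)}{f_j(x)}\quad(j\ge0).$$
Since $f_j^{[1]}=f_{j+1}$, (5) gives $f_{j+1}=t_if_j^{[t_i]}+(1-t_i)f_{j+1}^{[t_i]}$. Equivalently,
$$\rho_jy_{ij}+\theta_iy_{i,j+1}=1\qquad(j\ge0).\tag{8}$$
By (4),
$$xf_j=(b+j)f_{j+1}+\sum_ia_it_if_j^{[t_i]}=(b+j)f_{j+1}+\sum_ia_i\big\{f_{j+1}-(1-t_i)f_{j+1}^{[t_i]}\big\}.\tag{9}$$
Dividing by $f_j$ and by $f_{j+1}$, respectively, we obtain
$$r_j=x-\sum_ia_iy_{ij},\qquad x\rho_j=b+j+\sum_ia_i(1-\theta_iy_{i,j+1}).\tag{10}$$
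The second formula also holds for $j=-1$. To see this, apply $1+d/dx$ to the outer members of (9) at $j=0$ and use (2).

By (10), it suffices to prove that $y_{ij}$ is convex in $j\ge0$. We show that it is a limit of moment sequences on $(0,1]$. Note from (8) and (10) that
$$\rho_j\ge\frac{b+j}{x},\qquad 0\le y_{ij}\le\frac{x}{b+j}\qquad(j\ge0).\tag{11}$$

*Step 2: an iteration that preserves moment sequences.* Let $\mathcal Y$ be the set of arrays $z_{ij}=\int s^j\nu_i(ds)$, where each $\nu_i$ is a finite measure on $(0,1]$ and $\theta_iz_{i1}\le1$. For $z\in\mathcal Y$, define
$$\hat\rho_j=\frac1x\Big\{b+j+\sum_ia_i(1-\theta_iz_{i,j+1})\Big\}=\hat\rho_0+\frac jx+\int(1-s^j)\,\Pi(ds),$$
where $\Pi(ds)=x^{-1}\sum_ia_i\theta_is\,\nu_i(ds)$ is a finite measure. Then $\hat\rho_j\ge(b+j)/x$.

We solve (8), with $\hat\rho$ in place of $\rho$, by the device behind the moment recursions for exponential functionals of subordinators (see Bertoin and Yor, 2005). Take a marked Poisson process with intensity $du\,\Pi(ds)$. Let $W_u$ be $e^{-u/x}$ times the product of the marks that have arrived by time $u$, so that $W_u\in(0,1]$. Set
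$$L_{i,u}=\exp\Big(-\hat\rho_0u-\theta_i\int_0^uW_{u'}\,du'\Big),\qquad \hat z_{ij}=\int_0^\infty E\big(W_u^jL_{i,u}\big)\,du .$$
Each row of $\hat z$ is the moment sequence of a finite measure on $(0,1]$. Accounting for the drift and the jumps of $W$ gives
$$\frac d{du}E\big(W_u^jL_{i,u}\big)=-\hat\rho_jE\big(W_u^jL_{i,u}\big)-\theta_iE\big(W_u^{j+1}L_{i,u}\big).$$
Integrating over $u$ yields
$$\hat\rho_j\hat z_{ij}+\theta_i\hat z_{i,j+1}=1.\tag{12}$$
In particular, $\hat z\in\mathcal Y$ and $0\le\hat z_{ij}\le x/(b+j)$.

*Step 3: convergence.* Start from $z^{(0)}=0$, and obtain $z^{(l+1)}$ from $z^{(l)}$ by the map $z\mapsto\hat z$. Put
$$d_j=\limsup_{l\to\infty}\max_i|z^{(l)}_{ij}-y_{ij}|\le x/b.$$
Subtracting (8) from (12) gives
$$\rho_j(\hat z_{ij}-y_{ij})=-(\hat\rho_j-\rho_j)\hat z_{ij}-\theta_i(\hat z_{i,j+1}-y_{i,j+1}).$$
By (10), $|\hat\rho_j-\rho_j|\le x^{-1}\sum_ia_i\theta_i|z_{i,j+1}-y_{i,j+1}|$. Together with (11), this gives
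$$d_j\le\frac{C}{b+j}\,d_{j+1},\qquad C=x\Big(b^{-1}\sum_ia_i\theta_i+\max_i\theta_i\Big).$$
The sequence $d_j$ is bounded, so repeated use of this inequality shows that every $d_j$ is zero. Moment sequences on $(0,1]$ are convex, and so are their limits $y_{ij}$. ∎

### Proof of Proposition 1

Let $R$ be zero or a gamma sum with scales at most $1$. We first prove
$$P\big(G_b+R>M(G_{b+2}+R)\big)\ge P(G_b>b+1)\qquad(b>0),\tag{13}$$
$$P\big(G_a+R>M(G_a+R)\big)\le P(G_a>a-1)\qquad(a>1).\tag{14}$$
Both are equalities when $R=0$, so assume $R\neq0$. In the notation of Lemma 3, identity (2) reads $f_{j+1}'=f_j-f_{j+1}$.

*Step 1: proof of (13).* Put $x(t)=M(tG_{b+2}+R)$ and $p(t)=P(tG_b+R>x(t))$. Evaluate all densities at $x(1)$. There $f_2'=0$, so
$$f_1=f_2,\qquad r_1=b+1,\qquad f_2''=f_0-f_1<0,\qquad f_3''=f_3-f_2.$$
By (3) and (6),
$$p'(1)=bf_1-(b+2)f_0\frac{f_2-f_3}{f_1-f_0}=\frac{f_0f_1}{f_1-f_0}\,(r_0-2r_1+r_2).$$
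This is nonpositive by Lemma 3. Applying the same calculation to $R/t$ shows that $p'(t)\le0$ for all $t\ge1$.

As $t\to\infty$, the unimodal densities of $G_{b+2}+R/t$ converge pointwise to that of $G_{b+2}$. Hence $x(t)/t\to b+1$ and $p(t)\to P(G_b>b+1)$. This proves (13).

*Step 2: proof of (14).* Now put $x(t)=M(tG_a+R)$ and $p(t)=P(tG_a+R>x(t))$. Use Lemma 3 with $b=a-1$, so that $G_a+R$ has density $f_1$. At $x(1)$ we have $f_1'=0$, so
$$\rho_0=1,\qquad f_1''=f_{-1}-f_0<0,\qquad f_2''=f_2-f_1.$$
Thus $\rho_{-1}<1$, and
$$p'(1)=af_2-af_1\frac{f_1-f_2}{f_0-f_{-1}}=af_2\,\frac{2\rho_0-\rho_{-1}-\rho_1}{1-\rho_{-1}}\ge0.$$
As in Step 1, $p$ is nondecreasing on $[1,\infty)$ and tends to $P(G_a>a-1)$. This proves (14).

*Step 3: the lower bound.* Let $a=m/2$ and order the weights so that $v_1\ge\cdots\ge v_n$. By Lemma 1(b), it suffices to treat $\{i,j\}=\{1,2\}$. Put $s=(v_1+v_2)/2$. For $0\le\epsilon\le(v_1-v_2)/2$, define
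$$Q_\epsilon=(s+\epsilon)G_a+(s-\epsilon)G_a'+\sum_{l\ge3}v_lG_a^{(l)},\qquad Z_\epsilon=Q_\epsilon^{[s+\epsilon,\,s-\epsilon]},\qquad x(\epsilon)=M(Z_\epsilon).$$
In $Z_\epsilon$, the scales $s\pm\epsilon$ both carry shape $a+1$, the scale $s+\epsilon$ is largest, and the total shape exceeds $2$. Lemma 2 gives $x'(\epsilon)\le0$. By (3) and (5),
$$\frac d{d\epsilon}P\big(Q_\epsilon>x(\epsilon)\big)=-2a\epsilon f_{Z_\epsilon}'(x(\epsilon))-f_{Q_\epsilon}(x(\epsilon))\,x'(\epsilon)\ge0,$$
because the first term vanishes at the mode.

The probability is therefore smallest at $\epsilon=0$. After dividing all scales by $s$, (13) with $b=2a$ bounds it below by $P(G_{2a}>2a+1)=\alpha_m$.

*Step 4: the upper bound.* There is nothing to prove when $a\le1$. When $a>1$, Lemma 1(b) gives $M(Q_v^{[v_i,v_j]})\ge M(Q_v)$. Divide the scales by $v_1$ and apply (14). ∎

### Proof of Theorem 1

Put $a=m/2$, and let $q=q_\alpha(v)=a\,c_\alpha(v)$ be the upper $\alpha$-quantile of $Q_v$. It is continuous in $v$. For positive weights, let $f$ be the density of $Q_v$. By (3) and (5),
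$$(v_i-v_j)\Big(\frac{\partial q}{\partial v_i}-\frac{\partial q}{\partial v_j}\Big)=-a(v_i-v_j)^2\,\frac{(f^{[v_i,v_j]})'(q)}{f(q)}.\tag{15}$$

If $\alpha\le\alpha_m$, Proposition 1 places $q$ at or to the right of the mode of $f^{[v_i,v_j]}$, so (15) is nonnegative. If $\alpha\ge\bar\alpha_m$, it places $q$ at or to the left of that mode, so (15) is nonpositive. The Schur–Ostrowski criterion (Marshall, Olkin and Arnold, 2011, Chapter 3) gives both sufficiency statements. Continuity extends them to zero weights.

Suppose $\alpha>\alpha_m$. At $v=(1,1)$ we have $q<2a+1$, so the density of $G_{2a+2}$ has positive derivative at $q$. By (15), $q_\alpha(1+\epsilon,1-\epsilon)$ is strictly decreasing for small $\epsilon>0$. Thus Schur-convexity fails.

Suppose $\alpha<\bar\alpha_m$. Let $g$ be the density of $G_a$ and $x_0$ its upper $\alpha$-quantile. Then $x_0>\max(a-1,0)$, so $g'(x_0)<0$. For any fixed gamma sum $T$, Taylor expansion gives
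$$P(G_a+\delta T>x)=P(G_a>x)+\delta g(x)ET-\tfrac12\delta^2g'(x)ET^2+O(\delta^3),$$
uniformly for $x$ near $x_0$. The choices $T=2G_a'$ and $T=G_{2a}$ have the same mean, and the first has the larger second moment. Hence $q_\alpha(1,2\delta,0)>q_\alpha(1,\delta,\delta)$ for small $\delta>0$, and Schur-concavity fails.

Appending zero weights extends both examples to larger $n$. ∎

### Proof of Corollary 1

The sum $\sum_iv_i\xi_i$ is a mixture of $nm$ independent $\chi^2_1$ variables with weight vector $(v,\dots,v,\kappa v)$. If $u\prec v$, then $(u,\dots,u,\kappa u)\prec(v,\dots,v,\kappa v)$, because concatenation preserves majorization. Apply Theorem 1(a) with one degree of freedom. ∎

### Proof of Theorem 2

Put $a=m/2$. Discard the zero eigenvalues, leaving $r\ge2$ positive ones.

(a) Let $Z=\sum_{i\le r}t_iG_a^{(i)}$ have density $f$, with the $t_i$ not all equal. Define
$$\pi_i(x)=\frac{at_if^{[t_i]}(x)}{xf(x)},\qquad \Psi_t(x)=\sum_i\pi_i(x)\log t_i .$$
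We claim that $\Psi_t'(x)>0$ for all $x>0$.

Put $s_i=-1/t_i$. By (1), $\pi_i(x)$ is the mean of $D_i$ under the Dirichlet law tilted by $\exp(x\sum_js_jD_j)$. Therefore
$$\sum_i\pi_i'(x)=0,\qquad \sum_is_i\pi_i'(x)=\operatorname{var}_x\Big(\sum_is_iD_i\Big)>0.\tag{16}$$
In particular, some $\pi_i'(x)$ is negative.

The indices with $\pi_i'(x)<0$ are exactly those whose $t_i$ lies in a certain interval. This is immediate if $r=2$. If $r\ge3$, the total shape exceeds one, so $f$ is absolutely continuous on the line. Put $c=1/x+f'(x)/f(x)$ and $h(y)=(cf-f')(x-y)$. Then $\pi_i'(x)<0$ if and only if
$$cf^{[t_i]}(x)-(f^{[t_i]})'(x)=Eh(t_iG_1)>0.$$
Lemma 1(c) and (V) now give the assertion.

We finish with the cut argument of Karlin and Novikoff (1963). The function $\phi(s)=-\log(-s)$ is increasing and convex, and $\phi(s_i)=\log t_i$. Let $I$ be the smallest interval containing the $s_i$ with $\pi_i'(x)<0$. Let $L$ be the secant line of $\phi$ over $I$, or the tangent line if $I$ is a point. Then $\pi_i'(x)\{\phi(s_i)-L(s_i)\}\ge0$ for every $i$. Since $L$ has positive slope, (16) gives
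$$\Psi_t'(x)\ge\sum_i\pi_i'(x)L(s_i)>0.$$

Write $\lambda^\gamma=(\lambda_i^\gamma)_{i\le r}$. By (3),
$$\log\frac{q_\alpha(\lambda)}{q_\alpha(\lambda^{1/2})}=\int_{1/2}^1\frac1\gamma\,\Psi_{\lambda^\gamma}\big(q_\alpha(\lambda^\gamma)\big)\,d\gamma .$$
The integrand is strictly decreasing in $\alpha$. Normalizing the two weight vectors changes the left side only by a constant, which proves (a).

(b) By Theorem 1, the ratio is at least one at $\alpha_m$. It is continuous in $\alpha$, so by (a) it remains to find a level below $1/2$ at which it is at most one.

Put $v_i=\lambda_i^\gamma/\sum_j\lambda_j^\gamma$ and $p(\gamma)=P(Q_v>a)$. Note that $a$ is the mean of $Q_v$. Let $f$ be the density of $Q_v$, and put
$$d_i=f^{[v_i]}(a)-f(a)=-v_i(f^{[v_i]})'(a).$$
By (4), $\sum_iv_id_i=0$. Together with (3), this gives
$$p'(\gamma)=a\sum_iv_id_i(\log\lambda_i-C)\quad\text{for every constant }C.$$

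We have $d_i\ge0$ when $M(Q_v^{[v_i]})\le a$, and $d_i\le0$ otherwise. For $\gamma>0$, Lemma 1(b) shows that the indices of the first kind have the smaller eigenvalues. Choosing $C$ to separate the two kinds gives $p'(\gamma)\le0$. Hence
$$p(1)\le p(1/2)\le p(0)=P(G_{ra}>ra)<1/2,$$
where the last step holds because the median of a gamma law is below its mean. At $\alpha=p(1/2)$ we obtain $q_\alpha(w)\le a=q_\alpha(\eta)$, as required.

(c) Put $\alpha^*=P(G_{ra}>ra+1)=P(\chi^2_{rm}>rm+2)$. At $v=(1/r,\dots,1/r)$, the variable $Q_v^{[v_i,v_j]}$ has the law of $G_{ra+2}/r$. The density derivative in (15) is therefore strictly negative if $\alpha<\alpha^*$, and strictly positive if $\alpha>\alpha^*$.

For fixed $\alpha\ne\alpha^*$, this sign persists on a small cube centered at $v$. On that cube, $c_\alpha$ is Schur-convex in the first case and Schur-concave in the second. For small $\epsilon$, both $w$ and $\eta$ lie in the cube. Thus $\alpha_\times\ge\alpha$ in the first case and $\alpha_\times\le\alpha$ in the second, and so $\alpha_\times\to\alpha^*$.

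Finally, $\alpha^*=\alpha_m$ when $r=2$, and $\alpha^*\to1/2$ as $r\to\infty$ by the central limit theorem. ∎

### Proof of Theorem 3

Put $\hat\Sigma=Y^\top{\bf H}Y/n$ and $U_n=(X^\top X)^{-1/2}X^\top{\bf H}Y$. The law of large numbers and the central limit theorem give
$$\hat\Sigma\stackrel p\longrightarrow\Sigma,\qquad U_n\stackrel d\longrightarrow(\tau^{1/2}N+N')\Sigma^{1/2},$$
where $N'$ is an independent copy of $N$. With probability tending to one, $X^\top X$ and $\hat\Sigma$ are invertible, and then
$$\operatorname{tr}(H_X\tilde S^\gamma)=n^{\gamma-1}\operatorname{tr}(U_n\hat\Sigma^{\gamma-1}U_n^\top),\qquad \operatorname{tr}\tilde S^\gamma=n^\gamma\operatorname{tr}\hat\Sigma^\gamma .$$

Let $w^*$ and $\eta^*$ be the weights formed from the eigenvalues of $\Sigma$. It follows that
$$T_{pseudo}\stackrel d\longrightarrow\frac{1+\tau}{m}\sum_iw_i^*\xi_i,\qquad T_{sqrt}\stackrel d\longrightarrow\frac{1+\tau}{m}\sum_i\eta_i^*\xi_i .$$
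The two critical values converge in probability to $c_\alpha(w^*)$ and $c_\alpha(\eta^*)$. The limiting powers $p_1$ and $p_2$ of the two tests therefore satisfy
$$c_{p_1}(w^*)=\frac{c_\alpha(w^*)}{1+\tau},\qquad c_{p_2}(\eta^*)=\frac{c_\alpha(\eta^*)}{1+\tau}.$$
Since $p_1>\alpha$, Theorem 2(a) gives
$$c_{p_1}(\eta^*)>c_\alpha(\eta^*)\,\frac{c_{p_1}(w^*)}{c_\alpha(w^*)}=c_{p_2}(\eta^*).$$
Hence $p_2>p_1$. ∎
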